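# Unbiased BFS Sampling and Its Price in Bounded-Degree Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incomplete Breadth First Search (BFS) gives a biased sample of nodes. Kurant, Markopoulou and Thiran corrected this bias in the random graph $RG(p_k)$. They also tried estimators that are unbiased on every topology, and found their variance very large. We determine when such a loss is unavoidable.

We construct an estimator of a node average from one BFS of $m$ nodes, started at a uniformly random seed. It is exactly unbiased on every connected graph, and it needs neither the degree distribution nor the size of the graph. We then analyze it on the giant component of $RG(p_k)$ with bounded degrees, for any $m$ between a fixed power of the graph size and a fixed fraction $f<1$ of the component. Its worst-case variance over node functions with values in $[0,1]$, averaged over the graph, is $m^{-\min(1,\alpha)+o(1)}$, where $\alpha$ is an explicit function of $p_k$. No unbiased estimator has a better exponent. If bias is allowed, the optimal mean square error is $m^{-\min(1,\,2\alpha/(1+\alpha))+o(1)}$. In this model, unbiasedness therefore costs nothing in the exponent when $\alpha\ge1$, and costs a power of $m$ when $\alpha<1$.

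## I. Introduction

Many measurements of the Web and of social networks are BFS crawls that were stopped when the budget ran out. Such a crawl favors some nodes over others, so its averages must be corrected.

Kurant, Markopoulou and Thiran [1] considered two kinds of correction. The first weights each node by a function of its degree, derived in the random graph $RG(p_k)$. The second is unbiased on an arbitrary topology, but it uses only a small part of the sample, such as the inner half of the BFS layers. The second kind was much less precise in their experiments, which they interpreted as a trade-off between accuracy and precision.

This leaves open whether the trade-off comes from those particular estimators or from BFS itself. We show that the answer depends on the degree distribution through two numbers. One is the factor $\nu>1$ by which BFS layers typically grow. The other is the rate $\mu<1$ at which long narrow parts of the graph become rare: a node lies in a chain or pendant tree of length $t$ with probability about $\mu^t$. Put $\alpha=\log(1/\mu)/\log\nu$.

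**Table I. Overview of results.** Optimal worst-case mean square error, up to a factor $m^{o(1)}$, under the assumptions of Section IV.

| | $\mu\nu\le1$ (that is, $\alpha\ge1$) | $\mu\nu>1$ (that is, $\alpha<1$) |
|---|---|---|
| unbiased estimators | $m^{-1}$ | $m^{-\alpha}$ |
| all estimators | $m^{-1}$ | $m^{-2\alpha/(1+\alpha)}$ |

*Contributions.* First, we give one estimator that is unbiased on every connected graph and attains the first row of Table I without knowing $p_k$. When $\mu\nu\le1$, for example when all degrees are at least three, a single BFS thus has the same error exponent as $m$ independent uniform samples. The node function may be chosen after the graph has been drawn.

Second, we prove matching lower bounds. They apply to nonlinear and randomized estimators, including those that know the degree sequence.

Third, we find the optimal exponent when bias is allowed. This shows that the trade-off suggested in [1] appears in the exponent exactly when $\mu\nu>1$. For example, if 80% of the nodes have degree 2 and the rest have degree 8, then $\nu=4$ and $\mu=1/2$. The best errors are then $m^{-1/2+o(1)}$ without bias and $m^{-2/3+o(1)}$ with bias.

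*Scope.* The seed is uniformly random throughout. Unbiasedness needs no assumption on the topology. The error rates are proved for $RG(p_k)$ with bounded degrees and polynomially large samples. They are asymptotic, and we make no claim about performance at practical sample sizes.

*Outline.* Section II reviews related work. Sections III and IV define the problem and state the theorem. Section V constructs the estimator. Sections VI and VII prove the upper bounds, and Section VIII proves the lower bounds. Sections IX and X discuss the consequences.

## II. Related Work

*Model-based corrections.* The degree bias of traversals in $RG(p_k)$ was analyzed in [1], using a technique from the study of traceroute [2]. Gile [3] proposed a related correction for respondent-driven sampling. Recently, Sapargali et al. [4] obtained the exact likelihood of a snowball sample in an Erdős–Rényi graph. The inclusion probabilities in [1] are averages over the random graph. They are suited to node values assigned before the edges are drawn, whereas we allow the values to depend on the topology in any way.

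*Design-unbiased estimators.* The closest earlier work is Section VIII of [1], whose initial idea is credited there to Ribeiro. Those estimators are related to the multiplicity estimators of Birnbaum and Sirken [5]. Zhang and Oguz-Alper [6] study which parts of a snowball sample are usable by such estimators. Klusowski and Wu [7] obtain minimax rates for motif counts from many independently sampled neighborhoods. We know of no earlier minimax rate for unbiased estimation from one BFS with a growing budget.

*Thresholds and trade-offs.* Rohe [8] found a threshold for the variance of standard estimators in a Markov model of referral sampling with replacement. Roch and Rohe [9] showed that a better estimator can overcome it. Their threshold comes from bottlenecks between communities. Ours occurs without planted communities, and no estimator overcomes it. Karwa and Airoldi [10] compare unbiased and unrestricted minimax risks in a different problem, experiments under network interference.

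*Tools.* Conservation of a sum under local exchanges is the basis of distributed averaging [11], and our ratio of two transported masses is the push-sum idea of [12]. Our mixing bound is analogous to the spectral bound for non-backtracking walks in [13], but we derive it from the matrix inequality of [14]. The parameter $\mu$ also governs the diameter of $RG(p_k)$ [15], and $\alpha$ is the Schröder exponent of the associated branching process [16]. The lower bounds use Le Cam's two-point method and an argument in the style of Chapman and Robbins [17].

## III. BFS Samples and Estimators

Let $G=(V,E)$ be a finite connected graph, possibly with loops and multiple edges. Nodes and stubs (half-edges) have labels, which are used to break all ties. Visiting a node $v$ reveals a value $x(v)$ and, for each stub of $v$, its partner stub and the owner of that partner. We want to estimate
$$x_{\rm av}=\frac1{|V|}\sum_{v\in V}x(v).$$

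BFS starts at a uniformly random seed $U$ and stops after visiting $m\ge3$ nodes. An *estimator* is a function of the record of these visits and of independent random choices. It is *unbiased* if its mean equals $x_{\rm av}$ for every $G$ and $x$. If BFS exhausts the graph, our estimators return $x_{\rm av}$, so we describe them only for $|V|>m$.

Let $B_k(v)$ be the set of nodes within distance $k$ of $v$, and let $b_k(v)=|B_k(v)|$. Put
$$\rho(u)=\max\{k:\ b_k(u)\le m\}.$$
A BFS from $u$ visits all of $B_{\rho(u)}(u)$ and nothing outside $B_{\rho(u)+1}(u)$. Distances to a stub are measured to its owner, and distances to an edge are measured to its nearer endpoint.

## IV. Graph Model $RG(p_k)$ and Main Result

Fix a distribution $p_k$ on $\{1,\dots,\Delta\}$ with mean $\langle k\rangle$. Take $n$ nodes, of which $n_k$ have degree $k$, where $n_k/n\to p_k$, and $n_k=0$ if $p_k=0$. Pair the stubs uniformly at random to obtain a multigraph $H$. Let $G=(V,E)$ be its largest component.

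**Table II. Notation summary.**

| | |
|---|---|
| $g(z)=\sum_k kp_kz^{k-1}/\langle k\rangle$ | offspring generating function |
| $\nu=g'(1)=\langle k^2\rangle/\langle k\rangle-1$ | growth factor |
| $\xi$ | smallest fixed point of $g$ in $[0,1]$ |
| $\mu=g'(\xi)$ | dual growth factor |
| $\alpha=\log(1/\mu)/\log\nu$ | equal to $\infty$ if $\mu=0$ |
| $\zeta=1-\sum_kp_k\xi^k$ | limiting fraction of nodes in $G$ [18] |
| $g_n,\ \nu_n$ | $g$ and $\nu$ with $n_k/n$ in place of $p_k$ |

We assume that, for fixed $\gamma>0$ and $f<1$,
$$\nu>1,\qquad n^\gamma\le m\le f\zeta n. \tag{1}$$
The error of an estimator is
$$\mathrm{MSE}(\hat x)=\mathbb E\ \sup_{x:V\to[0,1]}\mathbb E\big[(\hat x-x_{\rm av})^2\,\big|\,H\big].$$

**Theorem 1.** *There is an estimator $\hat x$, linear in $x$ and using only the BFS record, $m$ and its own random choices, that is unbiased on every connected graph. In the bounded-degree model above, under (1) and as $n\to\infty$:*

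*(a) $\mathrm{MSE}(\hat x)\le m^{-\min(1,\alpha)+o(1)}$.*

*(b) Every unbiased estimator has $\mathrm{MSE}\ge m^{-\min(1,\alpha)-o(1)}$.*

*(c) The infimum of $\mathrm{MSE}$ over all estimators is $m^{-1+o(1)}$ if $\alpha\ge1$, and $m^{-2\alpha/(1+\alpha)+o(1)}$ if $\alpha<1$.*

*In (b) and (c) the estimators may depend on $p_k$ and the degree sequence. In (b) they need only be unbiased on the graphs that the model can produce.*

## V. An Arbitrary-Topology BFS Estimator

In this section $G$ is any connected graph.

### A. What two neighboring seeds both know

A *flow* $F$ assigns a number to each directed edge, changes sign when the edge is reversed, and vanishes on loops. Let $\operatorname{div}F(u)$ be the total flow into $u$.

For an edge $e=\{u,w\}$, put $\rho(e)=\min(\rho(u),\rho(w))$. The *view* of $e$ consists of $\rho(e)$ and the records of visits to all nodes at distance less than $\rho(e)$ from $e$.

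**Lemma 1.** *If each value $F(e)$ is determined by the view of $e$, then $x(U)+\operatorname{div}F(U)$ can be computed from the BFS sample and is unbiased.*

*Proof:* Suppose the seed is $u$. It knows $\rho(u)$. For a neighbor $w$ and $1\le k\le\rho(u)$, it has visited $B_{k-1}(w)\subseteq B_k(u)$, so it knows $b_k(w)$. Hence it knows $\rho(e)$, and it has visited the whole view of $e$. Finally, $\sum_u\operatorname{div}F(u)=0$. ∎

We thus look for a locally computable flow with $\operatorname{div}F\approx x_{\rm av}-x$.

### B. Transporting mass

Set
$$\ell=\log m,\quad K=\lceil\ell^4\rceil,\quad h=\lceil\ell^{1/3}\rceil,\quad s=\lceil\ell^{2/3}\rceil,\quad J=\lceil\ell^{1/2}\rceil.$$

*1) Clusters.* A node $v$ is *thick* if $b_h(v)\ge K$, and *thin* otherwise. A *cluster* is either one thick node or a component of the subgraph induced by the thin nodes. A cluster of intrinsic diameter $d$ has *level* $1+\lfloor d/s\rfloor$, and so do its nodes.

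*2) Gates.* Mark each edge independently with probability $1/K$. Give each marked edge a uniform orientation and a uniform color in $\{1,\dots,J\}$. Let $G'$ be the graph of unmarked edges. A marked edge is a *gate* if both its endpoints are thick in $G'$. Let $\mathrm{In}_j$ and $\mathrm{Out}_j$ be the sets of tail stubs and head stubs of the gates of color $j$.

Lemma 1 applies for every fixed marking. The estimator uses only marks on observed edges, so they can be drawn after the crawl.

*3) Rounds.* Given a function $y$ on $V$, place a signed mass $y(v)$ at each node $v$. In round $j=1,\dots,J$, perform two operations.

- **Spread** (if $j\ge2$). The mass at each stub of $\mathrm{In}_{j-1}$ crosses its gate. It is then divided equally among the stubs of $\mathrm{In}_j$ within $G'$-distance $s-1$ of the head of that gate.
- **Inject.** Each node of level $j$ divides its original mass equally among the stubs of $\mathrm{In}_j$ within $G$-distance $s$ of its cluster.

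Mass with no available target stays where it is for good. After crossing its gate, spread mass follows a shortest path in $G'$. Injected mass follows a shortest path among those that stay within distance $s$ of its cluster.

Let $z_j[y]$ be the vector of masses sent to $\mathrm{In}_j$ in round $j$. Let $\Psi_j[y]$ be the net flow in that round. Both are linear in $y$.

*4) Locality.* The values $z_j[y](a)$ and $\Psi_j[y](e)$ are determined by the visits within distance
$$r_j=(j+3)s$$
of $a$ and $e$, respectively. Indeed, the visits within distance $(j+2)s$ of a node decide whether it has level $j$ and, if so, determine the whole injection of its cluster. Only clusters and stubs of $\mathrm{In}_{j-1}$ within distance $s$ contribute to $a$ or $e$. The claim follows by induction on $j$.

### C. The estimator

Each edge $e$ first computes a *pilot estimate*. Consider the pairs $(j,a)$ with $a\in\mathrm{In}_j$ and $\mathrm{dist}(e,a)+r_j<\rho(e)$. Take the largest such $j$, then the nearest such $a$, and put
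$$\tilde x_e=\frac{z_j[x](a)}{z_j[1](a)}. \tag{2}$$
If there is no such pair, or the denominator is zero, use the average of $x$ at the endpoints of $e$.

Let $j(e)$ be the largest $j\le J$ with $r_j<\rho(e)$, or $0$ if there is none. Define
$$F(e)=\sum_{j=1}^{j(e)}\big(\Psi_j[x](e)-\tilde x_e\,\Psi_j[1](e)\big),\qquad \hat x(u)=x(u)+\operatorname{div}F(u). \tag{3}$$
By Lemma 1, $\hat x=\hat x(U)$ is computable and unbiased on every connected graph. It is linear in $x$. This proves the first sentence of Theorem 1.

The flow (3) imitates the transport of $x-x_{\rm av}$, whose positive and negative masses cancel as they mix. A poor pilot can increase the variance, but it cannot cause bias.

## VI. Analyzing the Transport in $RG(p_k)$

We now assume the model of Section IV. Mark all of $H$ as above, and let $H'$ be its unmarked part.

We write $a\lesssim b$ if $a\le n^{o(1)}b$, with a deterministic $o(1)$ that is uniform over nodes, indices and node functions. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-c})$ for every $c$. Vector norms are Euclidean, and matrix norms are operator norms. Our parameters satisfy
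$$\log K\ll h\ll s\ll\log n\ll Js,\qquad Jh+\frac{Js\log K}{h}=o(\log n).$$

We use one deterministic fact repeatedly. Consider the paths of length at most $Js$ from a given node whose nodes are all thin, except possibly the last. Cutting them into segments of length at most $h$ shows that
$$\text{they reach at most }K^{\lceil Js/h\rceil}=n^{o(1)}\text{ nodes.} \tag{4}$$

### A. Growth of balls

**Lemma 2.** *W.o.p., in both $H$ and $H'$, for all $v$ and $k$,*
$$K\le b_k(v)\le n/\ell\quad\Longrightarrow\quad b_{k+1}(v)/b_k(v)=\nu_n+O(1/\ell).$$
*In particular, $b_k(v)\lesssim\nu^k$ for all $k$, and $b_k(v)=O(K\nu_n^k)$ for $k\le s$.*

*Proof:* Explore from $v$ in breadth-first order, pairing one stub per step and revealing its mark. In $H'$, a marked edge discovers no node. After $t$ steps, let $X_t$ count the discovered nodes and $Y_t$ their unpaired stubs.

The increments of $X_t$ and $t+Y_t$ are bounded. Their conditional means are $1$ and $\nu_n$, up to $O(t/n+1/K)$. By Azuma's inequality, w.o.p. for all $v$ and $t\ge1$,
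$$X_t=t+O(\epsilon_t),\qquad t+Y_t=\nu_nt+O(\epsilon_t),\qquad \epsilon_t=\frac{t^2}n+\frac tK+\sqrt t\log n.$$

Let $t_k$ be the time when all stubs of $B_{k-1}(v)$ have been paired. Then $b_k=X_{t_k}$ and $b_k-1\le t_k\le t_{k+1}\le\Delta b_k$. Also $t_{k+1}=t_k+Y_{t_k}-c_k$, where $c_k$ counts the steps that pair two of those $Y_{t_k}$ stubs. Such steps discover nothing, so $c_k\le t_{k+1}+1-X_{t_{k+1}}$. Therefore
$$b_{k+1}=\nu_nb_k+O(\epsilon_{b_k}),$$
and $\epsilon_{b_k}=O(b_k/\ell)$ in the stated range. The two upper bounds follow by iteration, using $b_k\le n$ once the ball exceeds $n/\ell$. ∎

### B. Thin clusters

Let $N_j$ be the number of nodes of $H$ with level greater than $j$. Thus $N_0=n$.

**Lemma 3.** *W.o.p., at least $(\zeta-o(1))n$ nodes are thick. For each fixed $\bar\mu\in(\mu,1)$ and all $0\le j\le J$,*
$$\mathbb EN_j\lesssim n\bar\mu^{js}+1,\qquad \mathrm{Var}\,N_j\lesssim n.$$

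*Proof:* Let $Z_i$ be the generation sizes of the branching process with generating function $g_n$. We first show that, for large $n$ and $i\in\{h-1,h\}$,
$$\mathbb E[Z_i;\,Z_i<K]\le\bar\mu^{\,i},\qquad \mathbb P(Z_i\ge K)\ge1-\xi-o(1). \tag{5}$$

Choose $z_0\in(\xi,1)$ with $g'(z_0)<\bar\mu$. On $[z_0,1]$ we have $1-g_n(z)\ge(1+c)(1-z)$ for some $c>0$. So the iterates of $g_n$ started at $1-1/K$ enter $[0,z_0]$ in $O(\log K)=o(h)$ steps, and they stay there. By the chain rule,
$$e^{-1}\mathbb E[Z_i;\,Z_i<K]\le(g_n^{\circ i})'(1-1/K)\le\Delta^{o(h)}\big(g'(z_0)+o(1)\big)^{i-o(h)}.$$
This proves the first part of (5). The second follows because the survival probability is at least $1-\xi-o(1)$.

Any adaptive exploration of $n^{o(1)}$ stubs of $H$ can be coupled with this branching process, with failure probability $n^{-1+o(1)}$. Hence a node of degree $k$ is thick with probability at least $1-\xi^k-o(1)$.

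By (4), such an exploration also decides whether a given node starts a self-avoiding thin path of length $t\le Js$. In the tree, each thin node has fewer than $K$ descendants $h$ generations below it. Applying (5) to successive blocks of $h$ generations bounds the probability of such a path by
$$\Delta\,\bar\mu^{\,h\lfloor(t-1)/h\rfloor}+n^{-1+o(1)}.$$
For $j\ge1$, each node of level greater than $j$ is within cluster distance $js$ of the start of such a path with $t=js$. With (4), this gives the bound on $\mathbb EN_j$.

Finally, exchanging the partners in two pairs of stubs changes $N_j$, and the number of thick nodes, by at most $n^{o(1)}$. Indeed, an affected node must be joined by a path as in (4) to a node within distance $h$ of a changed edge. The martingale that reveals the pairs one at a time therefore has increments $n^{o(1)}$ (see [19]). This gives the variance bound and, by Azuma's inequality, the first claim. ∎

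### C. The inner layers of a sample

**Lemma 4.** *W.o.p., all thick nodes lie in $V$, so $|V|\ge(\zeta-o(1))n$. Moreover, for all $u\in V$ and $1\le k\le\min(\rho(u)+1,\log_\nu m)$,*
$$b_{\rho(u)+1-k}(u)\lesssim m\nu^{-k}.$$

*Proof:* Explore from a node $u$ up to the first radius $i$ with $b_i(u)\ge n/((\Delta+1)\ell)$. On the event of Lemma 2, this radius exists whenever the component of $u$ has at least $K$ nodes. On that event, the ball also has at least $b_{i+1}-b_i=\Omega(n/\ell)$ unpaired stubs.

Given such an exploration, explore from a node $v$ outside the ball. If $v$ is thick and $B_h(v)$ misses the ball, then at least $K-1$ successive pairings avoid those stubs. This has probability at most $e^{-\Omega(K/\ell)}$. So w.o.p., for every such $u$, the ball $B_{i+h}(u)$ contains all thick nodes. Hence only one component has at least $K$ nodes, and it is $G$.

By (1) and Lemma 3 there are more than $m$ thick nodes, so $\rho(u)<i+h$. The last claim is immediate if $k\le h$ or $b_{\rho(u)+1-k}(u)<K$. Otherwise Lemma 2 gives
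$$b_{\rho(u)+1-k}(u)\,(\nu-o(1))^{k-h}\le b_{\rho(u)+1-h}(u)\le m.\qquad∎$$

### D. Gates

Put $D=\nu_n^s$ and $\Lambda=e^{Ch}$, for a large constant $C$. Both $D$ and $\Lambda^J$ are $n^{o(1)}$.

**Lemma 5.** *W.o.p., for every $j\le J$, each node that is thick in $H$ has between $D/\Lambda$ and $D\Lambda$ stubs of $\mathrm{In}_j$ within distance $s-1$, and likewise for $\mathrm{Out}_j$. The same holds with thickness and distance taken in $H'$.*

*Proof:* The upper bounds follow from Lemma 2. For the lower bounds, explore from $v$ in the relevant graph until all stubs of $B_{s-3}(v)$ are paired. If $v$ is thick and the event of Lemma 2 holds, at least $b_{s-1}-b_{s-2}\ge De^{-O(h)}$ stubs at distance $s-2$ remain unpaired.

Given an exploration with this many unpaired stubs, run successive trials, each from one of them that is still unpaired. A trial succeeds if all of the following occur.

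1. The stub leads by an unmarked edge to an untouched node $w$ of degree at least 3.
2. A second stub of $w$ leads to an untouched node $w'$ of degree at least 3, by a marked edge of color $j$ with the desired orientation.
3. Through one further stub of each of $w$ and $w'$, we find $K$ untouched nodes within distance $h$, using only unmarked edges.

Each success produces a new stub of the required kind at $w$. A trial pairs at most $e^{O(h)}$ stubs, so we can run $De^{-O(h)}$ trials, and only $n^{o(1)}$ stubs are exposed in total. By (5) and $(1-1/K)^K\ge1/4$, each trial succeeds with conditional probability $\Omega(1/(KJ))$. A Chernoff bound gives $De^{-O(h)}$ successes w.o.p. ∎

By Lemmas 3 and 5, w.o.p. $|\mathrm{In}_j|\ge n^{1-o(1)}$. Also, no mass in the transport on $G$ lacks a target. This is because the head of a gate is thick in $H'$, and each cluster of $G$ is a thick node or is adjacent to one.

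### E. Mixing

Let $\mathcal F$ record $H'$ and, for each marked stub, its color, whether it is a tail or a head, and whether its edge is a gate. Changing the pairing between $\mathrm{In}_j$ and $\mathrm{Out}_j$ preserves both $\mathcal F$ and the probability of the outcome. Hence, given $\mathcal F$, these pairings are independent uniform permutation matrices $M_j$.

The spread in round $j$ is $P_jM_{j-1}$, where $P_j$ is determined by $\mathcal F$. On the $H'$ part of Lemma 5, which is an $\mathcal F$-event, the columns of $P_j$ sum to 1. Its entries are at most $\Lambda/D$, and its row sums lie in $[\Lambda^{-2},\Lambda^2]$. Therefore $\|P_j\|\le\Lambda$, and each row and column of $P_j$ has norm at most $\beta=(\Lambda^3/D)^{1/2}$.

Let $\Pi_i$ be the orthogonal projection onto the vectors on $\mathrm{In}_i$ with sum zero. Put
$$Q_{i,i}=\Pi_i,\qquad Q_{i,j}=P_jM_{j-1}Q_{i,j-1}\quad(j>i).$$

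**Lemma 6.** *W.o.p., $\|Q_{i,j}\|^2\lesssim D^{i-j}$ for all $1\le i\le j\le J$.*

*Proof:* We use [14, Corollary 10.3], applied to Hermitian dilations. Let $(X_{ab})_{a,b\le N}$ be fixed $d_1\times d_2$ matrices with sum zero and norms at most $R$. Put
$$\sigma^2=\frac1N\max\Big(\Big\|\sum_{a,b}X_{ab}X_{ab}^T\Big\|,\ \Big\|\sum_{a,b}X_{ab}^TX_{ab}\Big\|\Big).$$
Then, for a uniform permutation $\pi$ and an absolute constant $c>0$,
$$\mathbb P\Big(\Big\|\sum_aX_{a\pi(a)}\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(\frac{-ct^2}{\sigma^2+Rt}\Big).$$

Let $A$ and $B$ be fixed matrices of dimensions $O(n)$, where every column of $B$ sums to zero. Take $X_{ab}$ to be column $b$ of $A$ times row $a$ of $B$. These matrices sum to zero, and the two sums in $\sigma^2$ are $\|B\|_F^2AA^T$ and $\|A\|_F^2B^TB$.

Write $\mathrm{row}(\cdot)$ and $\mathrm{col}(\cdot)$ for the largest row norm and column norm, and put $L=\log^2n$. For a uniform permutation matrix $M$ we obtain, w.o.p.,
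$$\|AMB\|\le L\max\big(\|A\|\,\mathrm{row}(B),\ \mathrm{col}(A)\,\|B\|\big). \tag{6}$$
If $A$ has a single row, then both $\sigma$ and $R$ are at most $\|A\|\,\mathrm{row}(B)$. Applying this to each row of a general $A$ gives, w.o.p.,
$$\mathrm{row}(AMB)\le L\,\mathrm{row}(A)\,\mathrm{row}(B). \tag{7}$$

The columns of $Q_{i,j-1}$ sum to zero, and given $\mathcal F$ this matrix is independent of $M_{j-1}$. Induction with (7) and (6) yields
$$\mathrm{row}(Q_{i,j})\le(L\beta)^{j-i},\qquad \|Q_{i,j}\|\le\frac\Lambda\beta\,(L\beta)^{j-i}.$$
Both $\Lambda/\beta$ and $(L^2\Lambda^3)^J$ are $n^{o(1)}$. ∎

Let $\mathcal G$ be the intersection of the w.o.p. events of Lemmas 2–6.

**Lemma 7.** *On $\mathcal G$, let $y:V\to[-1,1]$ have sum zero. Let $N_i(y)\le N_i$ count the nodes of level greater than $i$ at which $y\ne0$. Then, for $1\le j\le J$,*
$$\|z_j[y]\|^2\lesssim\sum_{i=0}^jD^{i-j}N_i(y). \tag{8}$$
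*Moreover, if $A\subseteq V$ contains all thick nodes, then $1\lesssim z_j[1_A](a)\lesssim1$ for all $a\in\mathrm{In}_j$.*

*Proof:* We have $z_j=P_jM_{j-1}z_{j-1}+T_jy$, where $T_j$ describes the injection and the first term is absent for $j=1$. The columns of $T_j$ at nodes of level $j$ sum to 1, and the others vanish. Its row sums are at most $n^{o(1)}$ by (4). Hence $\|T_jy\|^2\lesssim N_{j-1}(y)$.

The sum of the entries of $z_j$ is minus the mass not yet injected, so its absolute value is at most $N_j(y)$. The constant vector $c_j=z_j-\Pi_jz_j$ therefore satisfies
$$\|c_j\|^2\le N_j(y)^2/|\mathrm{In}_j|\lesssim N_j(y).$$
The vector $\eta_j=P_jM_{j-1}c_{j-1}+T_jy-c_j$ has sum zero, and $\|\eta_j\|^2\lesssim N_{j-1}(y)$. Unrolling the recursion gives
$$z_j=c_j+\sum_{i=1}^jQ_{i,j}\eta_i.$$
Now (8) follows from Lemma 6, because $J$ and $D$ are $n^{o(1)}$.

For the last claim, a stub of $\mathrm{In}_1$ belongs to a thick node, from which it receives a mass of at least $\Delta^{-s-2}$. Each spread has row sums in $[\Lambda^{-2},\Lambda^2]$. Each injection adds between $0$ and $n^{o(1)}$ to an entry. ∎

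## VII. Analyzing the Error

Both estimators below are always bounded by a fixed power of $n$. The complement of $\mathcal G$ therefore contributes $o(1/n)$ to the MSE, and we work on $\mathcal G$. All bounds hold simultaneously for all $x:V\to[0,1]$.

### A. The pilots

Choose a deterministic $\omega=n^{o(1)}$ that bounds the count in (4) and satisfies $b_k(v)\le\omega\nu^k$ on $\mathcal G$. Put
$$r=\lfloor\log_\nu(m/\omega^2)\rfloor,\qquad j_0=\lfloor r/s\rfloor-4.$$
Then $j_0s=\log_\nu m-o(\log n)$, and $1\le j_0\le J$ for large $n$. Every edge has $\rho(e)\ge r$, so $j(e)\ge j_0$.

Let $\tau(e)$ be the distance from $e$ to the nearest thick node. At most $\Delta N_J$ edges have $\tau(e)>Js$. For any other edge, (4) bounds the ball of radius $\tau(e)$ around either endpoint by $\omega$, so $\rho(e)\ge\tau(e)+r$. By Lemma 5, each $\mathrm{In}_j$ has a stub within distance $\tau(e)+s-1$ of $e$. The pair $(j,a)$ selected in (2) therefore exists and has $j\ge j_0$.

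A shortest path from such an edge to its selected stub consists of at most $Js$ thin nodes followed by at most $s$ further nodes. By (4), each stub is selected by at most $n^{o(1)}$ such edges.

For $A$ as in Lemma 7, let $x_A$ be the average of $x$ over $A$, and put $y=(x-x_A)1_A$. Define $\tilde x_e^A$ as in (2), with $x1_A$ and $1_A$ in place of $x$ and $1$. This value always lies in $[0,1]$. For the edges just considered,
$$\tilde x^A_e-x_A=z_j[y](a)/z_j[1_A](a).$$
Lemma 7 now gives
$$\sum_{e\in E}(\tilde x_e^A-x_A)^2\lesssim N_J+\sum_{j=j_0}^J\|z_j[y]\|^2. \tag{9}$$

### B. Proof of Theorem 1(a)

Take $A=V$, so that $y=x-x_{\rm av}$, and put
$$\mathcal E=\sum_{j=j_0}^J\sum_{i=0}^jD^{i-j}N_i.$$
By linearity, (3) gives
$$\begin{aligned}\hat x-x_{\rm av}={}&\Big(y+\operatorname{div}\sum_{j\le j_0}\Psi_j[y]\Big)+\operatorname{div}\sum_{j_0<j\le j(e)}\Psi_j[y]\\&-\operatorname{div}\Big((\tilde x_e-x_{\rm av})\sum_{j\le j(e)}\Psi_j[1]\Big).\end{aligned}$$

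The first term is the mass at each node after round $j_0$. Its squared norm is $\lesssim\|z_{j_0}[y]\|^2+N_{j_0}\lesssim\mathcal E$.

In round $j$, the sources of mass are the stubs of $\mathrm{In}_{j-1}$ and the nodes of level $j$. By (4), each source uses at most $n^{o(1)}$ edges, and each edge is used by at most $n^{o(1)}$ sources. Together with Lemma 7, this gives
$$\|\Psi_j[y]\|^2\lesssim\|z_{j-1}[y]\|^2+N_{j-1},\qquad \max_e|\Psi_j[1](e)|\lesssim1.$$
The operator $\operatorname{div}$ has bounded norm, because degrees are bounded. So the second term has squared norm $\lesssim\mathcal E$ by (8), and the third does by (8) and (9).

Averaging over the seed and applying Lemma 3, we obtain
$$\mathrm{MSE}(\hat x)\lesssim\frac{\mathbb E\,\mathcal E+1}{n}\lesssim\max(\bar\mu,1/\nu_n)^{j_0s}+\frac1n.$$
Since $\bar\mu>\mu$ is arbitrary and $\log n=O(\log m)$, this proves (a). ∎

### C. The upper bound in Theorem 1(c)

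For $\alpha\ge1$, use (a). For $\alpha<1$, we ignore the deepest clusters. Put
$$i_0=\Big\lceil\frac{\log_\nu m}{(1+\alpha)s}\Big\rceil,\qquad t=i_0s,$$
and let $A$ be the set of nodes of $V$ with level at most $i_0$. The estimator returns $\tilde x^A_e$ for the first edge $e$ at the seed. It is computed by stopping the injections after round $i_0$.

We have $|x_A-x_{\rm av}|\le N_{i_0}/|V|$, and $N_i(y)=0$ for $i\ge i_0$. By (8), (9) and Lemma 3,
$$\mathrm{MSE}\lesssim\frac{\mathbb EN_{i_0}^2}{n^2}+\frac1n\Big(1+\mathbb EN_J+\sum_{i<i_0}D^{i-j_0}\mathbb EN_i\Big)\lesssim\bar\mu^{2t}+\frac{(\bar\mu\nu)^t}m+\frac1n.$$
Both $\mu^{2t}$ and $(\mu\nu)^t/m$ equal $m^{-2\alpha/(1+\alpha)+o(1)}$. Letting $\bar\mu\downarrow\mu$ proves the bound. ∎

## VIII. Limits of Any BFS Correction

### A. The $1/m$ bound

Draw $\theta$ uniformly from $[0,1]$, and let the values $x(v)$ be independent Bernoulli($\theta$) variables. Given $H$ and the sample, the variance of $x_{\rm av}$ is at least $(1-m/|V|)^2$ times the posterior variance of $\theta$. The latter has mean $1/(6(m+2))$. By (1) and Lemma 4, every estimator has $\mathrm{MSE}=\Omega(1/m)$.

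This settles the case $\alpha\ge1$. From now on, $\alpha<1$.

### B. Pieces that BFS rarely crosses

Let $t=\Theta(\log n)$ be an integer with $t\le\log_\nu m$. A *piece* is a set of nodes with a pairing of all but one or two of their stubs, of the form specified below. The remaining stubs are its *ports*. A piece is *present* if $H$ contains its pairing.

*1) Case $p_1=0$.* Here $\xi=0$ and $\mu=2p_2/\langle k\rangle>0$. A piece is a path of $t$ or $t+1$ nodes of degree two, with a port at each end. Put $\mu_*=\mu$.

*2) Case $p_1>0$.* Fix a large integer $q$. A rooted tree is *$q$-narrow* if its height is exactly $q$. For $i>q$, it is *$i$-narrow* if one child of the root has an $(i-1)$-narrow subtree and all other children have subtrees of height less than $q$. A piece is a $t$-narrow tree with one port at its root.

In the branching process, each further step of this definition multiplies the probability by $\mu_*=g'(g^{\circ q}(0))$. As $q\to\infty$, we have $\mu_*\uparrow\mu$. We take $q$ large enough that $\mu_*\nu>1$.

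In both cases a piece has $O(\log n)$ nodes. Starting from a uniform stub, each shape is found with $1+o(1)$ times its probability under $g_n$. The expected number of present pieces is therefore
$$\lambda=n^{1+o(1)}\mu_*^t\to\infty.$$

For a seed $u$ outside a present piece, let $d_i$ be the length of a shortest path from $u$ that first meets the piece at its last step, through port $i$. Put $k_i=\max(0,\rho(u)+2-d_i)$. Every visited node of the piece lies in the first $k_i$ layers from some port $i$. Say that BFS *crosses* the piece if the seed lies in it, or if $\sum_ik_i\ge t-1$.

**Lemma 8.** *The probability that BFS crosses some present piece is at most*
$$\varepsilon=n^{o(1)}\mu_*^t\,m\nu^{-t}.$$

*Proof:* We may restrict to the event of Lemma 4, on which each seed has probability $O(1/n)$. Seeds inside pieces contribute $O(\lambda t/n)$.

Fix a piece and a node $u$ outside it. If BFS from $u$ crosses the piece, there are integers $0\le k_i'\le k_i$ with sum $t-1$. There are at most $t$ choices for them. Explore from $u$ stub by stub, in breadth-first order, without entering the piece. On the event of Lemma 4, each port with $k_i'\ge1$ is hit within
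$$\Delta\,b_{\rho(u)+1-k_i'}(u)\le m_i:=n^{o(1)}m\nu^{-k_i'}$$
steps, where $m_i$ is deterministic.

We bound the probability of these hits given only that the piece is present. During the first $n/8$ steps, each step hits a given port with conditional probability $O(1/n)$. So one port is hit in time with probability $O(m_i/n)$, and both are with probability $O(m_1m_2/n^2)$. If $m_i>n/8$, the corresponding condition can simply be dropped. Since $m\le n$, either bound is $\lesssim m\nu^{-t}/n$. Sum over the pieces and the choices of $k_i'$, and average over $u$. ∎

### C. Two populations with the same sample

An *instance* is a random triple $(H,x,U)$ in which $H$ follows the model, $x:V\to\{0,1\}$, and $U$ is uniform on $V$ given $(H,x)$.

**Lemma 9.** *There are coupled instances $(H,x,U)$ and $(H^*,x^*,U)$, and an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\le\varepsilon$, such that on $\mathcal A$ the two BFS records coincide and $\delta=x^*_{\rm av}-x_{\rm av}\ge0$. Moreover, for a constant $c>0$,*
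$$\mathbb P\big(\mathcal A,\ \delta\ge n^{-o(1)}\mu_*^t\big)\ge c-\varepsilon.$$

*Proof for $p_1>0$:* Take $H^*=H$ and $x=0$. Let $x^*$ indicate the nodes at depth $t$ in the present pieces of $G$. Let $\mathcal A$ be the event that BFS crosses no piece. On $\mathcal A$ the records coincide.

Let $X$ count the present pieces of $G$ on the event of Lemma 4, and set $X=0$ otherwise. Each counted piece is the small side of a bridge, so any two are nested or disjoint. They have equal heights, so they are disjoint. This gives $\delta\ge X/n$ and
$$\mathbb EX^2\le\lambda+(1+o(1))\lambda^2.$$
Given that a piece is present, its port leads to a thick node with probability at least $1-\xi-o(1)$, by (5). Lemma 4 then gives $\mathbb EX=\Omega(\lambda)$. By the Paley–Zygmund inequality, $X=\Omega(\lambda)$ with probability bounded away from zero. ∎

*Proof for $p_1=0$:* Here $\zeta=1$. Suppressing the nodes of degree two in $G$ gives its *kernel*. Each kernel edge corresponds to a *chain*, whose length is its number of degree-two nodes.

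Given $V$ and the kernel, the vector of lengths is uniform among the ways to write the number $a$ of degree-two nodes as an ordered sum of $b$ nonnegative integers, where $b$ is the number of kernel edges. By Lemma 4, w.o.p. $\theta=a/(a+b)=\mu+o(1)$. The formula $\binom{a+b-1}{b-1}$ for the number of such sums shows that a given chain has length $i=O(\log n)$ with probability $(1+o(1))(1-\theta)\theta^i$. For two chains, these probabilities multiply up to a factor $1+o(1)$.

Let $X$ be the smaller of the numbers of chains of length $t$ (*short*) and of length $t+1$ (*long*). By Chebyshev's inequality, $X\ge n^{1-o(1)}\mu^t$ with probability $1-o(1)$.

Choose a uniform list of $X$ disjoint pairs, each consisting of one short and one long chain, independently of $U$. Let $\mathcal A$ be the event that $U$ lies in no listed chain, every listed short chain has at least two unvisited nodes, and every listed long chain has at least three. If $\mathcal A$ fails, BFS crosses a piece, so $\mathbb P(\mathcal A^c)\le\varepsilon$.

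On $\mathcal A$, the unvisited nodes of each listed chain are consecutive. Orient each chain from its kernel stub with the smaller label. In each pair, remove the second unvisited node of the long chain and insert it between the first two unvisited nodes of the short chain, keeping the order of its stubs. Then exchange the roles of the two chains in the list. Outside $\mathcal A$, change nothing.

Only edges between unvisited nodes change, so the run of BFS is the same. The map is therefore an involution on the triples $(H,\text{list},U)$. It preserves $V$ and the number of chains of each length, so it preserves the probability of each triple.

Let $H^*$ be the image of $H$. Let $x$ indicate the listed short chains of $H$, and let $x^*$ indicate the listed long chains of $H^*$. Both triples are instances. On $\mathcal A$, every visited node has the same value in both, and $\delta=X/|V|$. ∎

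### D. The lower bounds in Theorem 1(b) and (c)

Run any estimator with finite MSE on both instances, with the same random choices, and put
$$W=(\hat x-x_{\rm av})-(\hat x^*-x^*_{\rm av}).$$
Then $\mathbb EW^2\le4\,\mathrm{MSE}$, and $W=\delta$ on $\mathcal A$.

For (c), take $t=\lceil\kappa\log_\nu m\rceil$ with $1/(1+\alpha)<\kappa<1$. Then $\varepsilon\le m^{1-\kappa(1+\alpha)+o(1)}\to0$. Lemma 9 gives
$$\mathrm{MSE}\ge n^{-o(1)}\mu_*^{2t}.$$
Letting $\kappa\downarrow1/(1+\alpha)$ and $\mu_*\uparrow\mu$ proves (c).

For (b), take $t=\lfloor\log_\nu m\rfloor$, so that $\varepsilon=n^{o(1)}\mu_*^t\to0$. Unbiasedness gives $\mathbb EW=0$. The error on $\mathcal A$ must therefore be cancelled on the rare event $\mathcal A^c$. By Lemma 9 and the Cauchy–Schwarz inequality,
$$n^{-o(1)}\mu_*^t\le\mathbb E[W;\mathcal A]=-\mathbb E[W;\mathcal A^c]\le2\sqrt{\varepsilon\,\mathrm{MSE}}.$$
Hence $\mathrm{MSE}\ge n^{-o(1)}\mu_*^t$. Letting $\mu_*\uparrow\mu$ gives $\mathrm{MSE}\ge m^{-\alpha-o(1)}$. This completes the proof of Theorem 1. ∎

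## IX. Practical Recommendations

There is a simple sufficient test for the costly regime. Since $\mu\ge g'(0)=2p_2/\langle k\rangle$, we have $\alpha<1$ whenever
$$2p_2\,\nu>\langle k\rangle.$$
For example, [1] reports $\langle k\rangle=4.0$ and $\langle k^2\rangle/\langle k\rangle=280.2$ for an autonomous-system graph. A random graph with these moments is in the costly regime as soon as 1% of its nodes have degree two. In that regime, no processing of a BFS sample gives error bars of order $m^{-1/2}$ for all bounded node functions. The hard functions are those concentrated on long chains and pendant trees. If such nodes matter, the sampling design has to change.

Our parameters were chosen to make the proof simple, and the factor $m^{o(1)}$ may be large. Lemma 1, however, is exact at every sample size. Any other transport rule or pilot can be used in (3) without causing bias, provided each edge computes it from its own view.

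## X. Conclusion

One BFS from a uniform seed admits an estimator that is exactly unbiased on every connected graph and has the optimal variance exponent on bounded-degree $RG(p_k)$, for the budgets in (1). The product $\mu\nu$ decides what this guarantee costs. If $\mu\nu\le1$, the exponent is that of independent uniform sampling. If $\mu\nu>1$, every estimator loses a power of $m$, and unbiased estimators lose a strictly larger power.

Two questions remain open: the exact order of the factor $m^{o(1)}$, and the optimal exponents for unbounded, heavy-tailed degrees.

## References

[1] M. Kurant, A. Markopoulou, P. Thiran, "Towards unbiased BFS sampling," arXiv:1102.4599, 2011.

[2] D. Achlioptas, A. Clauset, D. Kempe, C. Moore, "On the bias of traceroute sampling," *STOC*, 2005.

[3] K. Gile, "Improved inference for respondent-driven sampling data with application to HIV prevalence estimation," *J. Amer. Statist. Assoc.*, 2011.

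[4] N. Sapargali, S. Buttazzo, G. Kauermann, "Estimating global network density from snowball samples," arXiv:2608.14129, 2026.

[5] Z. Birnbaum, M. Sirken, "Design of sample surveys to estimate the prevalence of rare diseases: three unbiased estimates," *Vital and Health Statistics*, 1965.

[6] L.-C. Zhang, M. Oguz-Alper, "Bipartite incidence graph sampling," arXiv:2003.09467, 2020.

[7] J. Klusowski, Y. Wu, "Counting motifs with graph sampling," arXiv:1802.07773, 2018.

[8] K. Rohe, "A critical threshold for design effects in network sampling," *Ann. Statist.*, 2019.

[9] S. Roch, K. Rohe, "Generalized least squares can overcome the critical threshold in respondent-driven sampling," *PNAS*, 2018.

[10] V. Karwa, E. Airoldi, "Minimax designs and estimators for causal inference under network interference," arXiv:2611.08560, 2026.

[11] L. Xiao, S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, 2004.

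[12] D. Kempe, A. Dobra, J. Gehrke, "Gossip-based computation of aggregate information," *FOCS*, 2003.

[13] C. Bordenave, M. Lelarge, L. Massoulié, "Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs," *Ann. Probab.*, 2018.

[14] L. Mackey, M. Jordan, R. Chen, B. Farrell, J. Tropp, "Matrix concentration inequalities via the method of exchangeable pairs," *Ann. Probab.*, 2014.

[15] D. Fernholz, V. Ramachandran, "The diameter of sparse random graphs," *Random Structures & Algorithms*, 2007.

[16] K. Fleischmann, V. Wachtel, "Lower deviation probabilities for supercritical Galton–Watson processes," *Ann. Inst. H. Poincaré Probab. Statist.*, 2007.

[17] D. Chapman, H. Robbins, "Minimum variance estimation without regularity assumptions," *Ann. Math. Statist.*, 1951.

[18] M. Molloy, B. Reed, "The size of the giant component of a random graph with a given degree sequence," *Combin. Probab. Comput.*, 1998.

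[19] N. Wormald, "Models of random regular graphs," *Surveys in Combinatorics*, 1999.
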